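# Sample Limits of Class-Level Causal Discovery for Binary Fields in Object-Oriented Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-oriented causal dynamics models share causalities among the objects of a class. This paper asks how much data such sharing can save. We consider independent transitions, fixed classes with finite domains, arbitrary symmetric dynamics, and a fixed threshold on the class-level conditional mutual information. Let $D$ count the state-action configurations up to symmetry. When the tested class has a fixed number of instances, testing a local causality between binary fields takes $\Theta(D^{6/7})$, $\Theta(D^{4/5})$ or $\Theta(D^{2/3})$ transitions. We determine which rate applies at every nontrivial threshold except two explicit critical values. The rate falls to $\Theta(D^{1/2})$ once the class size exceeds a constant multiple of $\ln D$, and it falls no further. Consequently, for one class with $N$ objects and a fixed number $m$ of binary fields, discovering the causal graph takes $\Theta(N^{(2^m-1)/2})$ transitions.

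## 1 Introduction

Causal dynamics models describe which current variables influence each next-state variable. Yu, Ruan and Xing (2024) extended them to environments with many objects by sharing causalities within classes. Their method confirms a class-level causality when a conditional mutual information (CMI), averaged over the instances of the class, exceeds a threshold $\varepsilon$. They bound its computational cost and report better sample efficiency in experiments.

Their analysis leaves open how large the statistical gain can be. Existing theory gives a baseline. Symmetry reduces a configuration to one histogram per class. If there are $D$ such tuples of histograms, then keeping one object per transition and applying the tester of Canonne et al. (2018) costs $O(D^{6/7})$ transitions for binary fields. This exponent is optimal for ordinary conditional independence testing. However, a transition reveals the outcomes of all objects, so much smaller rates seem possible.

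Two effects determine the answer. Objects with identical attributes repeat the same experiment, which helps. But two objects that differ in an attribute also see different sets of other objects, so a single transition never isolates the effect of an object's own attribute. A tester must find several transitions with neighboring histograms. Identical objects reduce the number it needs from four to two.

This work turns that observation into matching upper and lower bounds. The setting is independent transitions, finite domains, binary tested fields, a fixed $\varepsilon$, and dynamics constrained only by symmetry and by independent transitions of attributes. As the tested class grows, the optimal exponent of $D$ has four plateaus:
$$6/7,\qquad 4/5,\qquad 2/3,\qquad 1/2 .$$
We locate the first two changes exactly, and the class size at which $1/2$ is reached to within a factor of two. All lower bounds hold for every algorithm, even under the faithfulness assumption of Yu et al. The exponent $6/7$ for a single instance is known. To our knowledge, the other rates for this problem and the boundaries between them are new.

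## 2 Related works

### 2.1 Causal Discovery for Dynamics Models

Wadhwa and Dong (2021) and Mutti et al. (2023) give sample upper bounds for causal discovery, the latter in Markov decision processes. They do not treat interchangeable objects. Relational causal discovery (Maier et al., 2010) shares dependencies through known relations. We use the model and the averaged CMI of Yu et al. (2024).

### 2.2 Conditional Independence Testing

Canonne et al. (2018) prove that testing two binary variables given an $n$-valued variable takes $\Theta(n^{6/7})$ samples at a small constant distance. Seyfried, Sen and Tomamichel (2025) treat separation in CMI. Both works have one outcome per sample.

We borrow two ideas from Canonne et al. Our testers estimate a square without bias. Our lower bounds hide moment-matched light strata behind heavy ones, a method that also appears in Diakonikolas and Kane (2016). Their explicit $2\times2$ construction does not cover our setting, where one transition contributes to several comparisons with different numbers of outcomes. We replace it with a duality argument and a rescaling step, which together give the exact boundaries.

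### 2.3 Grouped Data and Interference

A few draws per source can change what is testable (Garg et al., 2023) or identifiable (Guo et al., 2023). The symmetries used here resemble stratified interference (Hudgens and Halloran, 2008). In that setting, Karwa and Airoldi (2026) note that a contrast at a fixed cluster total mixes direct and spillover effects, which is the obstruction behind Example 3.2. Gao et al. (2026) prove an impossibility result for testing interference models from one experiment with unit-specific outcomes. We study repeated transitions with a shared law.

## 3 Preliminaries

**Notations.** $H$ is the binary entropy in nats, $\oplus$ is addition modulo two, and $e_x$ is the histogram of one object of type $x$. The classes, their fields and $\varepsilon\in(0,\ln2)$ are fixed, and implicit constants may depend on them. Only the numbers of objects vary.

### 3.1 Object-Oriented Markov Decision Process

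Class $C_k$ has $N_k\ge1$ instances. Each field has a finite domain with at least two values. The *type* of an object is the joint value of its state and action attributes, and $C_k$ has $q_k$ types. The number of tuples of type histograms is
$$D=\prod_k\binom{N_k+q_k-1}{q_k-1}=\Theta\Big(\prod_kN_k^{q_k-1}\Big).$$

We adopt three assumptions from Yu et al. Next-state attributes are independent given the current state and action, which we call the *input*. Instances of a class share one transition function (*result symmetry*). That function is unchanged when other objects of a common class are permuted (*causation symmetry*).

Fix a class $C$ with $M$ instances, a binary field $U$, and a binary state field $V$, possibly equal to $U$. Write $Y_i=O_i.V'$. The type of $O_i$ is $X_i=(U_i,W_i)\in\{0,1\}\times[b]$, where $W_i$ collects its remaining attributes. Let $h$ be the histogram of $X_1,\dots,X_M$. The histograms of all other classes form the *stratum* $Z\in[n]$, so that $D=\Theta(nM^{2b-1})$.

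The *context* of $O_i$ is $\sigma_i=(W_i,h-e_{X_i},Z)$. The two symmetries say exactly that
$$P(Y_i=1\mid\text{input})=f(U_i,\sigma_i)$$
for some function $f$. The *local causality* $C.U\to V'$ is absent if $f(0,\cdot)=f(1,\cdot)$.

### 3.2 Class-Level Tests

Let $J$ be uniform on $[M]$ and independent of the transition. The class-level CMI is
$$\mathcal I=I(U_J;Y_J\mid\sigma_J).$$
This is the population value of the statistic of Yu et al. when their full and masked predictors are the best symmetric ones under log loss.

For a *global causality* $C_l.U\to C.V'$ with $C_l.U$ binary, the context is defined differently. It consists of the type of $O_J$ and the histograms of the other objects with the field $C_l.U$ erased. The causality is absent if $P(Y_J=1\mid\text{input},J)$ is a function of this context. Its CMI is $\mathcal I=I((X_J,h,Z);Y_J\mid\text{context})$. We write $D_{-U}$ for $D$ with $q_l$ replaced by $q_l/2$.

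**Definition 3.1.** A *tester* observes $T$ independent transitions with a common unknown input distribution. With probability at least $2/3$, it must deny the causality if it is absent and confirm it if $\mathcal I>\varepsilon$. The least sufficient $T$ is $T_{\rm loc}$ for a local causality and $T_{\rm glob}$ for a global one.

**Example 3.2.** Let $\xi$ be an unknown fair bit, and consider
$$\text{(a)}\quad Y_i=\xi\oplus\bigoplus_{j\ne i}U_j,\qquad\qquad\text{(b)}\quad Y_i=\xi\oplus U_i .$$
The local causality is absent in (a) and present in (b). Yet (a) can be written as $Y_i=(\xi\oplus\bigoplus_jU_j)\oplus U_i$. One transition therefore has the same law in both cases, however large $M$ is.

## 4 Main Results

### 4.1 The Order of a Context

A local context $\sigma=(w,g,z)$ has two *sides*, $u=0$ and $u=1$. Side $u$ is observed exactly when $(h,Z)=(g+e_{u,w},z)$, and it then yields $r_u=g(u,w)+1$ outcomes. If $\mu$ is the law of $(h,Z)$, then
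$$P(U_J=u,\ \sigma_J=\sigma)=\mu(g+e_{u,w},z)\,r_u/M.\tag{1}$$

**Definition 4.1.** The *order* of $\sigma$ is $\lceil2/r_0\rceil+\lceil2/r_1\rceil\in\{2,3,4\}$.

The order is the number of transitions needed to see two outcomes on each side. Let $\varepsilon_d$ be the largest CMI that contexts of order at least $d$ can carry. To compute it, put $\lambda_j=j\ln2$ for $j=0,1,2$. For $j\ge3$, let $\lambda_j>0$ solve $e^{-\lambda}+e^{-\lambda/j}=1$. Appendix A shows that $\varepsilon_2=\ln2$ and
$$\varepsilon_3=\frac1M\max_{M_1+\dots+M_b=M}\ \sum_{w=1}^b\lambda_{M_w},\qquad
\varepsilon_4=\begin{cases}\ln2,&M\le b,\\ (b-1)\ln 2/M,&M>b.\end{cases}\tag{2}$$
We also set $\varepsilon_5=0$.

### 4.2 Classes of Fixed Size

**Theorem 4.2.** *Fix $M$, and let $U$ and $V$ be binary. As the other classes grow,*
$$T_{\rm loc}=\begin{cases}\Theta(D^{6/7}),&0<\varepsilon<\varepsilon_4,\\ \Theta(D^{4/5}),&\varepsilon_4<\varepsilon<\varepsilon_3,\\ \Theta(D^{2/3}),&\varepsilon_3<\varepsilon<\ln2.\end{cases}$$

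The proof is in Appendices B.2 and C.2. If $\varepsilon>\varepsilon_{d+1}$, some dependence lies in contexts of order at most $d$, where $d$ transitions estimate $(f(1,\sigma)-f(0,\sigma))^2$. If $\varepsilon<\varepsilon_d$, the dependence can be arranged so that only strata seen at least $d$ times reveal it.

### 4.3 Large Classes

**Theorem 4.3.** *Let $U$ and $V$ be binary, and fix $\delta\in(0,\varepsilon)$. There are constants $c,c',M_0>0$ such that, for all $M\ge M_0$ and all sizes of the other classes,*
$$c\Big(\sqrt D+D^{2/3}e^{-\frac{(\varepsilon+\delta)M}{3b}}\Big)\le T_{\rm loc}\le c'\Big(\sqrt D+D^{2/3}e^{-\frac{(\varepsilon-\delta)M}{6b}}\Big).$$
*In particular, $T_{\rm loc}=\Theta(\sqrt D)$ if also $M\ge b\ln D/(\varepsilon-\delta)$.*

Thus the exponent stays at $2/3$ while $M_0\le M=o(\ln D)$. It reaches $1/2$ when $M/\ln D$ is between $b/(2\varepsilon)$ and $b/\varepsilon$. The proof is in Appendices B.3 and C.3, which also treat global causalities.

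**Theorem 4.4.** *There is a constant $c_0$ such that a global causality between binary fields has $T_{\rm glob}=\Theta(\sqrt{D_{-U}})$ whenever $M\ge c_0\ln(2D_{-U})$.*

### 4.4 The Whole Causal Graph

Call a class-level graph *$\varepsilon$-correct* if it contains every causality with $\mathcal I>\varepsilon$ and no absent causality. The next two statements are proved in Appendix D.

**Theorem 4.5.** *Suppose all fields are binary and every class has at least $c_1\ln D$ instances, for a sufficiently large constant $c_1$. Finding an $\varepsilon$-correct graph with probability $2/3$ takes $\Theta(\sqrt D)$ independent transitions. For one class with $N\to\infty$ objects and $m$ fields, this is $\Theta(N^{(2^m-1)/2})$.*

Yu et al. assume *dynamical faithfulness*: the law of a transition is faithful to a directed acyclic graph that extends the true causal graph by edges among the inputs.

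**Theorem 4.6.** *The lower bounds in Theorems 4.2–4.5 remain valid when the law of a transition is promised to have full support and to be dynamically faithful.*

## 5 Discussion on Results

Suppose the tested class has one binary field, so $b=1$. For $M\ge3$, Eq. 2 says that the exponent is $4/5$ if $e^{-\varepsilon}+e^{-M\varepsilon}>1$, and $2/3$ if this sum is below one. Table 1 takes $\varepsilon=0.1$, one of the thresholds used by Yu et al.

*Table 1. Transitions needed for a local causality when $b=1$, $\varepsilon=0.1$ and $D\to\infty$.*

| Instances of the tested class | $T_{\rm loc}$ |
|---|---|
| $M=1$ | $\Theta(D^{6/7})$ |
| $2\le M\le23$ | $\Theta(D^{4/5})$ |
| any fixed $M\ge24$ | $\Theta(D^{2/3})$ |
| $M\ge11\ln D$ | $\Theta(D^{1/2})$ |

Sharing therefore gives a polynomial gain beyond the reduction to histograms. The gain is limited, though. In Theorem 4.5 the graph has only $O(m^2)$ candidate causalities, while the sample size is a polynomial in $N$ whose degree is exponential in $m$.

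When all classes are large, local causalities are the bottleneck. With one class and one binary field, $O(1)$ transitions decide whether an object is influenced by the others. Deciding whether it is influenced by itself takes $\Theta(\sqrt N)$.

## 6 Conclusion

For binary fields in finite object-oriented environments, we have found the optimal number of independent transitions for a local test at each fixed class size and noncritical threshold, and for all sufficiently large classes. No method that relies only on the dynamic symmetries and faithfulness can improve these worst-case rates.

## A The Critical Thresholds

Write $P(\sigma)=P(\sigma_J=\sigma)$ and $P(u\mid\sigma)=P(U_J=u\mid\sigma_J=\sigma)$.

**Lemma A.1.** *For $d\in\{2,3,4\}$, the maximum over input distributions of*
$$\sum_{\sigma\text{ of order}\ \ge d}P(\sigma)\,H(P(1\mid\sigma))$$
*is the value $\varepsilon_d$ given in Section 4.1. It is attained within a single stratum.*

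*Proof.* Call the $M_w$ objects with $W_i=w$ a *group*. For $d=2$, independent fair $U_i$ attain the bound $\ln2$.

An object has a context of order 4 exactly when it is alone in its group. The largest possible number of such objects is $M$ if $M\le b$, and $b-1$ otherwise. Fair $U_i$ give each of them entropy $\ln 2$. This settles $d=4$.

An object has a context of order at least 3 exactly when the other members of its group all have the same value of $U$. Conditional entropy is at most the log loss of any predictor, and we use the following one. In a group of size $j\le2$, predict a fair bit, for a total loss of $\lambda_j$. In a group of size $j\ge3$, predict the others' common value with probability $e^{-\lambda_j/j}$, and the opposite value with probability $e^{-\lambda_j}$. For $j\ge3$ there are three cases.

1. If all members agree, each loses $\lambda_j/j$.
2. If exactly one member differs from the rest, only that member has order at least 3, and it loses $\lambda_j$.
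3. Otherwise no member has order at least 3.

The average loss is therefore at most $\sum_w\lambda_{M_w}/M\le\varepsilon_3$.

For equality, fix maximizing group sizes and make the groups independent. Use independent fair bits in groups of size at most two. In a group of size $j\ge3$, let the number of ones be 0 with probability $x$ and 1 with probability $1-x$, where $jx:(1-x)=e^{-\lambda_j/j}:e^{-\lambda_j}$. By Eq. 1 the predictor is then the true conditional law, and every group loses exactly $\lambda_{M_w}$. ∎

## B Upper Bounds

### B.1 A General Tester

From each transition we extract one *record* by drawing $J$. Its *label* is $(X_J,h,Z)$, and its *outcomes* are the $Y_i$ with $X_i=X_J$. Given the labels, all outcomes are independent, and those within a record have a common mean.

A *$d$-bundle* is a list of $d$ records with the same context. A *random bundle* is obtained by drawing a context and then $d$ independent records conditional on it. The next lemma applies to both local and global causalities.

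**Lemma B.1.** *Fix $d\in\{2,3,4\}$ and $c\in(0,1)$. Suppose there are at most $D'$ contexts, and let $\beta\in(0,1]$. Suppose a rule maps each $d$-bundle to numbers $\chi,\chi'\in[-\beta,1]$ that are i.i.d. given the labels, with conditional mean $\bar\chi$. Assume that*

1. *$\bar\chi=0$ always, if the causality is absent;*
2. *$|\bar\chi|\ge c$ with probability at least $c$ over a random bundle, if $\mathcal I>\varepsilon$.*

*Then $O\big(D'^{\,1-1/d}+(\beta^2D'^{\,2d-2})^{1/(2d-1)}\big)$ transitions suffice, with a constant depending only on $c$.*

*Proof.* Let $T$ be a large constant times the stated expression. By enlarging $D'$ to a constant if necessary, we may assume $T\le D'$. Draw $\mathrm{Poisson}(T)$ records, and give up in the unlikely event that there are more than $2T$. Cut the records of each context into consecutive bundles, discarding remainders. There are at most $T$ bundles. Confirm the causality if
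$$\Psi=\sum_{\text{bundles}}\chi\chi'>20\beta\sqrt T .$$

Given the labels, $\mathbb E\chi^2\le\mathbb E|\chi|\le\bar\chi+2\beta$. Hence $\Psi$ has conditional mean $G=\sum\bar\chi^2$ and variance at most $2G+8\beta^2T$. By Chebyshev's inequality, an absent causality is confirmed with probability at most $0.02$. If $G\ge400+40\beta\sqrt T$, the causality is denied with probability at most $0.04$.

It remains to bound $G$ when $\mathcal I>\varepsilon$. Call a context *good* if a bundle drawn in it has $|\bar\chi|\ge c$ with probability at least $c/2$. Good contexts have total probability at least $c/2$. For the analysis, split them by auxiliary randomness into cells of probability $v=c/(4D')$. Less than one cell is lost per context, so we obtain at least $D'$ cells.

Each cell independently receives at least $d$ records with probability at least $(Tv)^d/(e\,d!)$. Good contexts contain at least as many bundles as there are such cells. Given the contexts and cells of the records, these bundles are independent. So $G/c^2$ stochastically dominates a binomial variable with mean $\Omega(T^d/D'^{\,d-1})$. By the choice of $T$, this mean is an arbitrarily large multiple of $1+\beta\sqrt T$. The required bound on $G$ thus holds with probability at least $0.99$. ∎

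For local causalities, write $\mathcal I=\sum_\sigma P(\sigma)I_\sigma$, where $I_\sigma\le\ln 2$ is the mutual information within context $\sigma$.

**Lemma B.2.** *If a set of contexts contributes at least $\delta$ to $\mathcal I$, it has a subset of probability at least $\delta/2$ on which $P(0\mid\sigma)$, $P(1\mid\sigma)$ and $|f(1,\sigma)-f(0,\sigma)|$ are all at least some $c(\delta)>0$.*

*Proof.* Take the contexts with $I_\sigma\ge\delta/2$. They contribute at least $\delta/2$, so they have at least that probability. The function $I_\sigma$ of $(P(1\mid\sigma),f(0,\sigma),f(1,\sigma))\in[0,1]^3$ is continuous, and it vanishes if any of the three listed quantities does. Compactness gives $c(\delta)$. ∎

### B.2 Classes of Fixed Size

*Proof of the upper bounds in Theorem 4.2.* Let $\varepsilon>\varepsilon_{d+1}$. If a $d$-bundle has at least two outcomes on each side, let $\chi$ be the first outcome on side 1 minus the first on side 0. Form $\chi'$ from the second outcomes. Then $\bar\chi=f(1,\sigma)-f(0,\sigma)$. For other bundles put $\chi=\chi'=0$.

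Suppose $\mathcal I>\varepsilon$. By Lemma A.1, contexts of order at most $d$ contribute at least $\varepsilon-\varepsilon_{d+1}$. On the subset given by Lemma B.2, a bundle has two outcomes on each side with probability bounded below. Lemma B.1 with $\beta=1$ and $D'=bD$ gives $O(D^{(2d-2)/(2d-1)})$. ∎

### B.3 Large Classes

For sizes $r_0,r_1\ge0$ and means $p_0,p_1$, define
$$\mathcal E(r_0,r_1;p_0,p_1)=\min_p\sum_ur_u\,\mathrm{kl}(p_u,p)=(r_0+r_1)H\Big(\frac{r_0p_0+r_1p_1}{r_0+r_1}\Big)-\sum_ur_uH(p_u),$$
where $\mathrm{kl}$ is the binary relative entropy. As a function of $(r_0,r_1)$, this is nondecreasing and homogeneous of degree one.

**Lemma B.3.** *Fix $0<\kappa'<\kappa$. For large $M$, there is a rule that maps 2-bundles to conditionally i.i.d. $\chi,\chi'\in[-\beta,1]$, where $\beta=e^{-\kappa'M/2}$. It has $\bar\chi=0$ if the two records have equal means, and $\bar\chi\ge1/2$ if their sizes and means satisfy $\mathcal E\ge\kappa M$.*

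*Proof.* We center Fisher's exact test. Take $t_u=\lfloor r_u/2\rfloor$ outcomes from record $u$, and let $y_u$ count their ones. Put
$$\pi=\binom{t_0}{y_0}\binom{t_1}{y_1}\Big/\binom{t_0+t_1}{y_0+y_1},\qquad\phi=\mathbf 1\{\pi\le\beta/(M+1)\}.$$
Let $\phi_0$ be the mean of $\phi$ under the hypergeometric law given $y_0+y_1$. That law has at most $M+1$ atoms, so $\phi_0\le\beta$. Set $\chi=\phi-\phi_0$, and compute $\chi'$ from disjoint outcomes. For equal means the hypergeometric law is the true conditional law, so $\bar\chi=0$.

The inequalities $\binom ty\le e^{tH(y/t)}\le(t+1)\binom ty$ give $\pi\le(M+1)e^{-\hat{\mathcal E}}$, where $\hat{\mathcal E}=\mathcal E(t_0,t_1;y_0/t_0,y_1/t_1)$. Now $\hat{\mathcal E}/M$ is a uniformly continuous function of the four numbers $y_u/M$ and $(t_u-y_u)/M$, each of which has variance at most $1/M$. Hence $\hat{\mathcal E}/M-\mathcal E/(2M)\to0$ in probability, uniformly in the sizes and means. If $\mathcal E\ge\kappa M$, it follows that $\phi=1$ with probability $1-o(1)$. ∎

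*Proof of the upper bound in Theorem 4.3.* Let $\mu_0,\mu_1$ be the probabilities of the two pairs $(h,Z)$ that show the sides of $\sigma$. Let $\mathcal E_\sigma=\mathcal E(r_0,r_1;f(0,\sigma),f(1,\sigma))$. By Eq. 1,
$$P(\sigma)I_\sigma=\frac1M\mathcal E\big(\mu_0r_0,\mu_1r_1;f(0,\sigma),f(1,\sigma)\big)\le\frac{\mu_0+\mu_1}M\,\mathcal E_\sigma .$$
Each pair $(h,Z)$ shows at most $2b$ contexts, so $\sum_\sigma(\mu_0+\mu_1)\le2b$.

Take $\kappa=(\varepsilon-\delta/2)/(2b)$ and $\kappa'=(\varepsilon-\delta)/(2b)$. If $\mathcal I>\varepsilon$, contexts with $\mathcal E_\sigma\ge\kappa M$ contribute at least $\delta/2$. By Lemma B.2, a random 2-bundle shows both sides of such a context with probability bounded below. Lemmas B.3 and B.1 give $O(\sqrt D+(\beta D)^{2/3})$, which is the claim. ∎

*Proof of the upper bound in Theorem 4.4.* Let $p,p'$ be the means of the records in a random 2-bundle, and let $\bar p$ be their expectation given the context. If $\mathcal I>\varepsilon$, then
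$$\varepsilon<\mathbb E[H(\bar p)-H(p)]\le\mathbb EH(|\bar p-p|)\le H(\mathbb E|\bar p-p|).$$
So $\mathbb E|p-p'|\ge\mathbb E|p-\bar p|\ge\tau$, where $\tau\in(0,1/2)$ solves $H(\tau)=\varepsilon$. Thus $|p-p'|\ge\tau/2$ with probability at least $\tau/2$.

Let $C$ have $q$ types. A record has fewer than $\tau M/(8q)$ outcomes with probability at most $\tau/8$. Pinsker's inequality therefore gives, with probability at least $\tau/4$,
$$\mathcal E\ge\min(r_0,r_1)(p-p')^2\ge\tau^3M/(32q).$$
Apply Lemmas B.3 and B.1 with $D'=qD_{-U}$ and $\beta=e^{-\Omega(M)}$. For large $c_0$ we have $\beta\le D'^{\,-1/4}$, and the bound is $O(\sqrt{D_{-U}})$. ∎

## C Lower Bounds

In all constructions, objects are arranged uniformly at random given the histograms. Next-state attributes other than the $Y_i$ are uniform and independent of everything else.

### C.1 Heavy and Light Strata

Within one stratum, a law $\mu$ on histograms and a function $f$ define a law $\nu$ on the set $\mathcal X$ of values of $(X_i,Y_i)_{i\le M}$. Let $\mathcal I(\nu)$ be its CMI. Call $\nu$ *null* if it can be generated with $f(0,\cdot)=f(1,\cdot)$.

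Contexts contain the stratum, so each stratum may have its own law. The overall CMI is the weighted average of the values $\mathcal I(\nu)$.

Fix $\eta\in(0,0.1)$ and $a_{\max}\ge1$, and let $s\in(0,1]$. Let $\Pi_0,\Pi_1$ be priors on pairs $(a,\nu)$ with $a\in[1,a_{\max}]$, and let $R$ be a prior on null laws. Under hypothesis $\iota\in\{0,1\}$, generate the strata independently as follows.

- With probability $\eta s$, the stratum is *heavy*. It has weight 1 and a law drawn from $R$.
- Otherwise it is *light*. It has weight $sa$ and law $\nu$, where $(a,\nu)\sim\Pi_\iota$.

Strata are sampled in proportion to their weights. Let $P_\iota$ be the marginal law of a list of $\mathrm{Poisson}(\text{weight})$ draws from one stratum. Define
$$\Delta=\sum_{\text{lists}}(\sqrt{P_1}-\sqrt{P_0})^2 .$$
Each summand is at most both $|P_1-P_0|$ and $(P_1-P_0)^2/(P_0+P_1)$.

**Lemma C.1.** *Suppose $\Pi_0$ is supported on null laws, and*
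$$\mathbb E_{\Pi_1}a\le1+\eta,\qquad\mathbb E_{\Pi_1}[a\,\mathcal I(\nu)]\ge\varepsilon+4\eta,\qquad n\Delta\le0.01 .$$
*Then $T_{\rm loc}=\Omega(ns)$, with a constant depending only on $\eta$ and $a_{\max}$.*

*Proof.* Since $T_{\rm loc}\ge1$, we may assume $ns$ is large. The total weight $\Lambda$ has mean at least $ns$. Under hypothesis 1 its mean is at most $(1+2\eta)ns$, while the weighted sum of CMIs has mean at least
$$(1-\eta)(\varepsilon+4\eta)ns\ge\big(\varepsilon(1+2\eta)+\eta\big)ns .$$
Both sums have variance $O(ns)$.

Randomly interleaving the $n$ lists gives $\mathrm{Poisson}(\Lambda)$ independent transitions. By Chebyshev's inequality, with probability at least $0.99$ there are at least $ns/4$ of them and, under hypothesis 1, $\mathcal I>\varepsilon$. Under hypothesis 0 the causality is absent.

A tester using at most $ns/4$ transitions would thus separate $P_0^{\otimes n}$ from $P_1^{\otimes n}$ with advantage at least $1/3-0.02$. But their total variation distance is at most $\sqrt{n\Delta}\le0.1$. ∎

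### C.2 Classes of Fixed Size

Let $\mathcal M_d$ be the set of stratum laws generated by functions $f$ with $f(0,\sigma)=f(1,\sigma)$ at every context of order less than $d$. It contains all null laws. The next proof uses a standard device for nonnegative polynomials, which is to isolate an extreme monomial (see Reznick, 1978).

**Lemma C.2.** *Let $\nu_*\in\mathcal M_d$ be non-null. There is a finitely supported signed measure $\Gamma$ on $\mathcal M_d$, negative only at null laws, such that $\Gamma(\{\nu_*\})\ge1$ and*
$$\int\nu^{\otimes j}\,d\Gamma=0\qquad\text{for }0\le j\le d-1 .$$

*Proof.* Put $k=d-1$. Let $\mathcal K$ be the convex cone generated by $\nu^{\otimes k}$ for $\nu\in\mathcal M_d$ and by $-\nu^{\otimes k}$ for null $\nu$. We show that $\mathcal K$ is a linear subspace. Then $-\nu_*^{\otimes k}\in\mathcal K$, which gives $\Gamma$ for $j=k$. Summing out coordinates gives the smaller $j$.

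Suppose $\mathcal K$ is not a subspace. Then $0$ is not in its relative interior, so some linear functional $\ell$ is nonnegative on $\mathcal K$ and not identically zero there. Since $\nu$ is linear in $\mu$,
$$\ell(\nu^{\otimes k})=\sum_{|\alpha|=k}\mu^\alpha F_\alpha(f),$$
where $\alpha$ is a multi-index over histograms. Each $F_\alpha$ is a polynomial with one variable per context of order less than $d$, and two variables per remaining context. All variables range over $[0,1]$.

By homogeneity, the sum is nonnegative for all $\mu\ge0$. When $f(0,\cdot)=f(1,\cdot)$, it vanishes for all such $\mu$, and hence so does every $F_\alpha$.

Enumerate the histograms as $h_1,h_2,\dots$, and take the lexicographically largest $\alpha$ with $F_\alpha\not\equiv0$. Set $\mu(h_i)=t^{(k+1)^{-i}}$ and let $t\to\infty$. The monomial $\mu^\alpha$ dominates all others that occur, so $F_\alpha\ge0$ on the cube.

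Consider a context $\sigma=(w,g)$ of order at least $d$. The degree of $F_\alpha$ in $f(u,\sigma)$ is at most $r_u\,\alpha(g+e_{u,w})$. If both degrees were at least two, we would have
$$k\ge\alpha(g+e_{0,w})+\alpha(g+e_{1,w})\ge\lceil2/r_0\rceil+\lceil2/r_1\rceil\ge d,$$
which is false. So in each such context we can select a variable of degree at most one.

Fix all unselected variables in $(0,1)$. In the selected variables, $F_\alpha$ is multi-affine and nonnegative. It vanishes at the interior point where each selected variable equals its partner on the other side. Its value there is a strictly positive combination of its values at the vertices, so it vanishes at every vertex and hence identically. This holds for all choices of the unselected variables, so $F_\alpha\equiv0$, a contradiction. ∎

The measure $\Gamma$ may give $\nu_*$ only a small share of its mass. To reach the exact thresholds, we move the correcting laws into a few strata of larger weight.

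**Lemma C.3.** *If $\varepsilon+4\eta<\varepsilon_d$, there are finitely supported priors $\Pi_0,\Pi_1$ that meet the support and expectation conditions of Lemma C.1 and satisfy*
$$\mathbb E_{\Pi_0}[a^i\nu^{\otimes j}]=\mathbb E_{\Pi_1}[a^i\nu^{\otimes j}]\qquad\text{for }0\le j\le i\le d-1 .\tag{3}$$

*Proof.* Take the maximizing $\mu$ from Lemma A.1. Set $f(u,\sigma)=u$ at contexts of order at least $d$, and $f=1/2$ elsewhere. The resulting $\nu_*\in\mathcal M_d$ has $\mathcal I(\nu_*)=\varepsilon_d$.

A single histogram shows at most one side of each context. Hence $\nu_*$ conditioned on $h$ is null, and $\nu_*=\int\nu\,dQ$ for a finitely supported prior $Q$ on null laws.

For large $t$, let $\rho$ be the signed measure on $\{t,2t,3t\}$ with
$$\int a\,d\rho=0,\qquad\int a^2d\rho=\int a^3d\rho=1 .$$
Its weights solve a fixed invertible Vandermonde system with right side $(0,t^{-2},t^{-3})$, so they are $O(t^{-2})$. With $\Gamma$ from Lemma C.2, and writing $[x]$ for a unit mass at $x$, define
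$$\Sigma=([1]-\rho)\otimes([\nu_*]-Q)+|\rho|\otimes\Gamma .$$

We claim that $\int a^i\nu^{\otimes i}d\Sigma=0$ for $0\le i\le d-1$. The second term contributes zero by Lemma C.2. The first contributes zero by the choice of $Q$ when $i\le1$, and by the choice of $\rho$ when $i=2,3$.

Since $\Gamma(\{\nu_*\})\ge1$, the measure $\Sigma$ is negative only at null laws. Its positive part has mass one at $(1,\nu_*)$ and mass $O(t^{-2})$ elsewhere, all with $a\le3t$. The positive and negative parts have equal mass. Normalize them to obtain $\Pi_1$ and $\Pi_0$. Then
$$\mathbb E_{\Pi_1}a=1+O(1/t),\qquad\mathbb E_{\Pi_1}[a\,\mathcal I(\nu)]\ge\varepsilon_d-O(t^{-2}).$$
Fix $t$ large enough. Summing out coordinates gives Eq. 3. ∎

*Proof of the lower bounds in Theorem 4.2.* Let $\varepsilon<\varepsilon_d$, choose a small $\eta$, and take the priors of Lemma C.3. Let $R$ be concentrated on the uniform law on $\mathcal X$, which is null. Every list $\omega$ of length $j$ then has
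$$P_\iota(\omega)\ge\eta s\,e^{-1}|\mathcal X|^{-j}/j!\,.$$

A light stratum produces $\omega$ with probability $\mathbb E_{\Pi_\iota}[e^{-sa}(sa)^j\nu^{\otimes j}(\omega)]/j!$. For $j<d$, expanding the exponential and using Eq. 3 gives $|P_1(\omega)-P_0(\omega)|=O(s^d)$. For $j\ge d$, the difference is at most $(sa_{\max})^j/j!$. Therefore
$$\Delta\le O(s^{2d-1})+\frac e{\eta s}\sum_{j\ge d}\frac{(|\mathcal X|sa_{\max})^{2j}}{j!}=O(s^{2d-1}).$$
Take $s$ to be a small constant times $n^{-1/(2d-1)}$. Lemma C.1 gives $T_{\rm loc}=\Omega(n^{(2d-2)/(2d-1)})$, and $n=\Theta(D)$ for fixed $M$. ∎

### C.3 Large Classes

We place independent copies of Example 3.2 on small sets of histograms. Choose $\theta\in(0,1/2)$ with $\varepsilon<H(\theta)<\varepsilon+\delta$. Then choose small $\eta,\zeta>0$ and an integer $L$ such that
$$(1-2/L)\min_{|x-\theta|\le2\zeta}H(x)\ge\varepsilon+4\eta .$$

A *block* is specified by integers $M_w\ge M/(2b)$ with sum $M$, and by multiples $k_w$ of $L+1$ with $|k_w/M_w-\theta|\le\zeta$. It consists of the $L^b$ histograms with
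$$h(0,w)+h(1,w)=M_w,\qquad k_w<h(1,w)\le k_w+L\qquad\text{for all }w .$$
For large $M$ there are $\Theta(M^{2b-1})$ blocks. A context arising from a block determines every $M_w$, and it satisfies $k_w\le g(1,w)\le k_w+L$ for every $w$. Distinct blocks therefore have disjoint sets of contexts.

Let $h$ be uniform on a block. The opposite side of $\sigma_J$ can lie outside the block only if $h(1,W_J)$ is an endpoint of its range, which has probability $2/L$. When both sides lie inside, Eq. 1 gives $P(1\mid\sigma)=r_1/(M_w+1)$. This is within $2\zeta$ of $\theta$ for large $M$. Hence
$$\text{dynamics (b) of Example 3.2 has }\mathcal I\ge\varepsilon+4\eta\text{ on every block.}\tag{4}$$

*Proof of the lower bound in Theorem 4.3.* We prove the two terms separately.

**The term $\sqrt D$.** There are $B=\Theta(D)$ pairs of a stratum and a block. Draw the pair uniformly, and then draw $h$ uniformly in the block. Give every pair an independent fair bit $\xi$. Use dynamics (a) throughout under hypothesis 0, and dynamics (b) under hypothesis 1.

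The context determines the pair, so the causality is absent under hypothesis 0. By Eq. 4, $\mathcal I>\varepsilon$ under hypothesis 1. If no pair is sampled twice, the data have the same law under both hypotheses. A tester thus needs $T^2/(2B)\ge1/3$.

**The second term.** Use one block in all strata, chosen so that $M_w=M/b+O(1)$ and $k_w=\theta M/b+O(1)$. The histogram is always uniform on this block. The light priors have $a=1$ and a fair $\xi$, with dynamics (a) for $\Pi_0$ and (b) for $\Pi_1$. Under $R$, the common value $f(0,\sigma)=f(1,\sigma)$ is drawn independently for each context, uniformly from $\{0,1,\theta,1-\theta\}$.

Let $Q_\iota$ be the law of the list in a light stratum. By Example 3.2, $Q_0=Q_1$ on lists of length at most one. Lists of length at least three contribute at most $s^3$ to $\Delta$.

Consider a list of length two that is possible under $Q_0$ or $Q_1$. It shows at most $4b$ contexts, and its outcomes are constant on each side of each context. At most one context is shown from both sides, since the two histograms must then differ by $e_{1,w}-e_{0,w}$, which determines the context.

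If all outcomes in a context agree, one of the values $0,1$ produces them with certainty. If the two sides disagree, one of the values $\theta,1-\theta$ produces them with probability $\theta^{r_1}(1-\theta)^{r_0}$. Here $r_1=\theta M/b+O(1)$ and $r_0=(1-\theta)M/b+O(1)$. The prior $R$ picks all the required values with probability at least $4^{-4b}$. So, given the two inputs, a heavy stratum produces these outcomes with probability at least
$$\gamma=\Omega\big(e^{-H(\theta)M/b}\big).$$

If the two inputs have probability $v$, then $Q_\iota\le s^2v/2$ and $P_\iota\ge\eta s\gamma v/(2e)$ on this list. Lists of length two therefore contribute at most
$$\frac{es}{\eta\gamma}\sum_{\text{length }2}|Q_1-Q_0|\le\frac{es^3}{\eta\gamma}.$$
So $\Delta=O(s^3/\gamma)$. Take $s$ to be a small constant times $(\gamma/n)^{1/3}$. Lemma C.1 and Eq. 4 give
$$T_{\rm loc}=\Omega\big(n^{2/3}e^{-H(\theta)M/(3b)}\big).$$
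Finally, $D/n$ is polynomial in $M$ and $H(\theta)<\varepsilon+\delta$, which gives the stated term. ∎

*Proof of the lower bound in Theorem 4.4.* Draw the tuple of histograms with $C_l.U$ erased uniformly from its $D_{-U}$ values. Make the erased bits independent and fair. Attach an independent fair bit $\xi$ to each tuple.

Under hypothesis 0, every $Y_i$ equals $\xi$, and the causality is absent. Under hypothesis 1, every $Y_i$ equals $\xi$ plus the parity of all erased bits. Since $M\ge2$, at least one erased bit belongs to an object other than $O_i$, so $\mathcal I=\ln2$. The data have the same law unless a tuple repeats. Hence $T^2/(2D_{-U})\ge1/3$. ∎

## D Graph Recovery and Faithfulness

*Proof of Theorem 4.5.* There are constantly many class-level causalities. For large $c_1$, Theorems 4.3 and 4.4 test each with $O(\sqrt D)$ transitions. Majority votes over constantly many repetitions make all tests succeed together with probability $2/3$. Conversely, an $\varepsilon$-correct graph decides the test for any local causality, so Theorem 4.3 gives $\Omega(\sqrt D)$. With one class, $D=\Theta(N^{2^m-1})$, and $N\ge c_1\ln D$ for large $N$. ∎

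*Proof of Theorem 4.6.* We adapt the genericity argument of Meek (1995) to shared parameters. Put a complete acyclic graph on the inputs. Add all class-level causalities into $C.V$, omitting the tested one under hypothesis 0. Leave the other next-state attributes isolated. The models of Appendix C belong to these two families, which are parameterized by the input distribution and the values of $f$.

For fixed $T$, both $\mathcal I$ and a tester's error probability are continuous in the parameters, and the condition $\mathcal I>\varepsilon$ is open. It suffices to show that faithful models with full support are dense in each family. A conditional independence is a system of polynomial identities in the parameters. So it is enough to find, for each pair of vertices that is d-connected given a set $\mathbf B$, one parameter value that makes them dependent given $\mathbf B$.

For each of the two vertices, mark an input outside $\mathbf B$. If the vertex is an input, mark it. Otherwise mark its parent on the connecting path, which is an endpoint or a non-collider and so lies outside $\mathbf B$. Name two values 0 and 1 in each domain. Let the input be uniform on two configurations: the all-zero one, and the one that equals 1 exactly at the marked variables. Let $f$ take distinct values in $(0,1)$ at its distinct arguments.

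Given any attainable value of $\mathbf B$, both configurations keep positive probability. Given also the configuration, the two vertices are independent. Each has a mean that differs between the configurations. Their covariance given $\mathbf B$ is therefore nonzero.

The unfaithful parameters thus lie in a finite union of proper algebraic subsets, and the remaining interior parameters are dense. ∎

## E Weaknesses and Future Works

Theorem 4.2 does not determine the rate when $\varepsilon$ equals $\varepsilon_3$ or $\varepsilon_4$. The two exponential rates in Theorem 4.3 differ by a factor of two, so the exact exponent between $2/3$ and $1/2$ remains open. We also do not track the dependence on $\varepsilon$ as it tends to zero, or treat tested fields with more than two values.

The upper bounds assume independent transitions, and data from long trajectories would need further assumptions. The lower bounds range over all symmetric transition functions. They do not exclude faster rates for dynamics that are smooth in the histograms or representable by a network of fixed size.
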